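# The ADAM-Optimizer does not adapt to sparse gradients: sharp bounds and the price of a short memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bound that Bock, Goppold and Weiß derive for the ADAM-Optimizer from a single conjecture promises a large gain when gradients are sparse. We test this promise on problems where their conjecture holds up to a constant and the known counterexamples to convergence cannot occur. For every vector of feature frequencies we determine, up to constants, the regret of ADAM under its best step size schedule. On the standard power-law data, with fixed $\beta_2$, it is $\Theta(\sqrt{dT})$ for long runs, instead of the advertised $O(\sqrt T\log d)$. AMSGrad does no better. We then find the optimal regret on power-law data among all coordinatewise methods that remember $\tau$ steps. A guarantee of the advertised size requires $\tau=\Omega(T)$.

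## 1 Introduction

In many learning problems a training example touches only a few weights, and some weights are touched far more often than others. This is a main reason for giving each weight its own step size, as the ADAM-Optimizer of Kingma and Ba [1] does. Bock, Goppold and Weiß reworked its convergence proof. Assuming one conjecture, they arrive at a regret bound of the form

$$R(T)\le C\Big(\sum_{i=1}^d\sqrt{T\hat v_{T,i}}+\sum_{i=1}^d\|g_{1:T,i}\|_2+d\Big)\tag{1}$$

[2, Theorem 4.4]. Here $C$ depends on the hyperparameters and on $\ell_\infty$-bounds for the gradients and iterates. If feature $i$ appears with probability $p_i$, the expected right-hand side is $O(\sqrt T\sum_i\sqrt{p_i}+d)$. For $p_i\propto i^{-2}$ its leading term is $\sqrt T\log d$. AdaGrad achieves this rate [3], and [1] claims it for ADAM.

Two obstacles to (1) are known. Akrout and Tweed [4] disproved the conjecture. Reddi, Kale and Kumar [5] showed that ADAM can have linear regret, and proposed AMSGrad as a repair. Their example has been extended to all decay rates and to many variants [6], [7]. All these constructions use nonzero gradients of different sizes.

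We remove both obstacles by taking gradient entries in $\{-1,0,1\}$, and ask how much of (1) can then be saved. Let $\tau=1/(1-\beta_2)$. Theorem 4.7 gives the regret of ADAM under the best schedule, for all frequencies. For large $T$ its order is

$$\Big(T\,\sum_i\sqrt{p_i+1/\tau}\;\sum_i\frac{p_i}{\sqrt{p_i+1/\tau}}\Big)^{1/2}.$$

Theorem 4.10 shows that no coordinatewise method with memory $\tau$ can be nearly optimal at two well-separated frequencies between $1/T$ and $1/\tau$. Theorem 4.11 gives the resulting sharp rates for $p_i\propto i^{-\alpha}$ and $d\ge T^{1/\alpha}$. Two cases are shown below.

| Optimally tuned method | $\alpha=2$ | $\alpha=3$ |
|---|---|---|
| Gradient descent | $T^{2/3}$ | $T^{3/5}$ |
| ADAM | $\sqrt T\log T+T^{2/3}\tau^{-1/6}\log^{1/3}(e\tau)$ | $\sqrt T+T^{3/5}\tau^{-1/5}$ |
| Best method with memory $\tau$ | $\sqrt T\log T+T^{2/3}\tau^{-1/6}$ | $\sqrt T+T^{3/5}\tau^{-4/15}$ |
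| AdaGrad | $\sqrt T\log T$ | $\sqrt T$ |

The closest earlier lower bound is due to Streeter and McMahan [8]. They give problems on which gradient descent with a common nonincreasing step size has regret $\Omega(T^{2/3})$, while per-coordinate step sizes give $O(\sqrt T)$. We borrow their idea of playing oscillation against slow travel. Here it must work against methods that do choose their steps per coordinate, from the data. The minimax rates for sparse data without a memory restriction are due to Duchi, Jordan and McMahan [9]. Kunstner and Bach [10] analyse sign descent on power-law data with full gradients, where every weight is updated in every step. Kim [11] proves a lower bound in terms of the second-moment memory for a scalar stochastic problem.

## 2 Sparse gradients

Our model is median regression with one weight per feature.

**Definition 2.1 (Sparse problem).** Let $p_1,\dots,p_d>0$ have sum one. For each $i$ let $\nu_i$ be a distribution on $[-\infty,\infty]$ with a median $u_i\in[-1,1]$. In each step, independently of the past, an index $I_t=i$ is drawn with probability $p_i$, and then a label $y_t$ is drawn from $\nu_i$. The error function is

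$$e_t(w)=|w_{I_t}-y_t|-|y_t|,$$

read as $\mp w_{I_t}$ for $y_t=\pm\infty$. We say that coordinate $I_t$ is *visited*. The gradient $g_t$ has the entry $\operatorname{sgn}(w_{t,I_t}-y_t)$ in this coordinate, with $\operatorname{sgn}0=1$, and is zero elsewhere. The initial weight is $w_1=0$, and $T\ge4$.

The kinks and infinite labels are only a convenience. A deterministic method can reach only finitely many iterates in $T$ steps, and our lower bounds use finitely many labels. We may therefore replace $\pm\infty$ by large numbers, move each kink slightly to the left, and round it. This changes no observed gradient and changes the regret arbitrarily little. The lower bounds thus also hold for differentiable convex errors.

## 3 Methods with limited memory – ADAM

### 3.1 Methods with limited memory

All methods in this paper are deterministic and *coordinatewise*: $w_{t+1,i}$ is a function of $t$ and $g_{1,i},\dots,g_{t,i}$, and this function is the same for all $i$. It may be tuned to $T$ and to the list of frequencies. We drop the index $i$ when discussing one coordinate, and put $g_t=0$ for $t\le0$.

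**Definition 3.1 (Memory).** A method has memory $\tau\in\mathbb N$ if there are functions $F_t$ with $F_t(0,\dots,0)=0$ such that always

$$|w_{t+1}-w_t-F_t(g_t,\dots,g_{t-\tau+1})|\le T^{-2}\qquad(t\le T).$$

The $F_t$ are otherwise arbitrary. Gradient descent with any schedule has memory one. A method that uses its last $k$ mini-batches of size $b$ has memory $kb$. The tolerance admits exponential averages: if keeping only the last $k$ gradients changes the update by at most $A\beta^k$, and zero gradients cause no movement, then the memory is $O(1+\log(AT^2)/(1-\beta))$.

### 3.2 ADAM-Optimizer

We use the algorithm of [2], but allow any deterministic schedule $\eta_t>0$.

**Definition 3.2 (ADAM).** Let $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\lambda\in(0,1]$, $\epsilon>0$ and $\beta_{1,t}=\beta_1\lambda^{t-1}$. Starting from $m_0=v_0=0$, set

$$m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=\frac{v_t}{1-\beta_2^t},$$

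$$w_{t+1}=w_t-h_tm_t,\qquad h_t=\frac{\eta_t}{(1-\beta_1^t)(\epsilon+\sqrt{\hat v_t})}.$$

AMSGrad uses $\max_{s\le t}v_s/(1-\beta_2^t)$ in place of $\hat v_t$.

On a sparse problem $x_t:=g_t^2$ is the indicator of a visit. Hence $h_t$ depends only on the visits, and not on the labels. We will often use

$$|m_t|\le1,\qquad |m_t|\le\sum_{k=0}^{t-1}\beta_1^kx_{t-k}.\tag{2}$$

## 4 Regret bounds

### 4.1 The conjecture is not the obstacle

For our gradients, Conjecture 4.2 of [2] is true up to the factor $(1-\beta_1)^{-2}$.

**Lemma 4.1.** *Let $g_t\in\{-1,0,1\}$, $\gamma=\beta_1^2/\sqrt{\beta_2}<1$ and $\hat m_t=m_t/(1-\beta_1^t)$. With $0/0=0$,*

$$\sum_{t=1}^T\frac{\hat m_t^2}{\sqrt{t\hat v_t}}\le\frac1{(1-\beta_1)^2}\cdot\frac{2\|g_{1:T}\|_2}{(1-\gamma)\sqrt{1-\beta_2}}.$$

*Proof.* If $j\le t$ is the latest visit, then $|m_t|\le\beta_1^{t-j}$ and $\hat v_t\ge(1-\beta_2)\beta_2^{t-j}$. So $m_t^2/\sqrt{t\hat v_t}\le\gamma^{t-j}/\sqrt{j(1-\beta_2)}$. Sum the geometric series for each visit $j$. If there are $N$ visits, the sum of $j^{-1/2}$ over them is at most $2\sqrt N=2\|g_{1:T}\|_2$. ∎

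Nevertheless (1) fails under the exact hypotheses of [2], where the comparator is one of the iterates.

**Example 4.2.** Fix any hyperparameters and let $\eta_t=\eta/\sqrt t$. Take $T=d^2$ and $e_t(w)=-w_i$ for $t\equiv i\pmod d$. Then

$$\frac{c_1}{\sqrt t}\le h_t\le \frac{c_2}{\sqrt t},\qquad c_1=\frac{\eta}{1+\epsilon},\quad c_2=\frac{\eta}{(1-\beta_1)\epsilon}.$$

Every weight is nondecreasing, and a visit at time $j$ adds at most $c_2/((1-\beta_1)\sqrt j)$ to it in total. As $1+\sum_{k=1}^{d-1}(kd)^{-1/2}\le3$, all weights stay in $[0,3c_2/(1-\beta_1)]$.

A coordinate visited at $t\le T/2$ has at least $d/2$ visits in $[t,T)$, each of which adds at least $(1-\beta_1)c_1/d$. Thus $e_t(w_t)-e_t(w_T)\ge(1-\beta_1)c_1/2$ for $t\le T/2$, and the later terms are nonnegative. The regret is therefore $\Omega(T)$. But $\sum_i\hat v_{T,i}=1$, so both sums in (1) are at most $\sqrt{dT}=T^{3/4}$.

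The faulty step is the one identified in [5]. The proof of (1) treats $\sqrt{t\hat v_t}$ as nondecreasing, whereas it collapses during long pauses between visits. We now determine what takes the place of (1).

**Definition 4.3 (Error sum).** For given frequencies, the worst expected regret of a method is

$$W(T)=\sup_{\nu_1,\dots,\nu_d}\mathbb E\sum_{t=1}^T\big(e_t(w_t)-e_t(u)\big).$$

For one coordinate let $\Delta(w)$ be the expected error of $w$ at a visit, minus that of the median $u$. This function is convex, nonnegative and 1-Lipschitz. Since $x_t$ is independent of $w_t$,

$$W(T)=\sum_{i=1}^dr(p_i),\qquad r(p):=\sup_\nu\ p\sum_{t=1}^T\mathbb E\,\Delta(w_t),$$

where the $x_t$ are independent Bernoulli variables with mean $p$.

The following baseline is a standard two-point argument; compare [9].

**Lemma 4.4.** *Every method satisfies $r(p)\ge\frac16\min\{pT,\sqrt{pT}\}$.*

*Proof.* Let $\delta=\frac13\min\{1,(pT)^{-1/2}\}$. Use labels in $\{-1,1\}$ with mean $\pm\delta$, so that $\Delta^\pm(w)\ge\delta|w\mp1|$. The relative entropy between the two laws of the data is $pT\delta\log\frac{1+\delta}{1-\delta}\le3pT\delta^2\le\frac13$. By Pinsker's inequality their total variation distance is below $\frac12$. Hence $\mathbb E^+|w_t-1|+\mathbb E^-|w_t+1|\ge1$, and $2r(p)\ge\delta pT$. ∎

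Write $M(T)=\sum_i\min\{p_iT,\sqrt{p_iT}\}$. Diagonal AdaGrad, projected to $[-1,1]^d$, has regret at most $2\sqrt2\sum_i\|g_{1:T,i}\|_2$ [3]. The expectation of this is at most $2\sqrt2M(T)$. So $M(T)$ is the optimal order when memory is unrestricted.

The remaining lower bounds use two experiments.

* **Oscillation.** The label is $0$ with probability $\frac12$, and $\pm\infty$ with probability $\frac14$ each. Then $\Delta(w)=|w|/2$. At a visit, each sign of the gradient has conditional probability at least $\frac14$.
* **Travel.** Two runs $w^+$ and $w^-$ share their visits. Independently, a visit is *informative* with probability $\delta$, and then $w^\pm$ receives the label $\pm1$. Otherwise both runs receive the same uniformly random infinite label. Then $\Delta^\pm(w)=\delta|w\mp1|$.

Put $n=\lfloor T/2\rfloor\ge T/3$. The travel experiment gives

$$2r(p)\ge\delta p\sum_{t\le n}\mathbb E\big(2-|w_t^+-w_t^-|\big)_+.\tag{3}$$

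Also, if $pT\ge1$, there is a visit in $(n,T]$ with probability at least $1-e^{-1/2}\ge\frac13$, independently of everything up to time $n$.

### 4.2 The regret of ADAM

In this subsection $\beta_1<\sqrt{\beta_2}$, and

$$\tau=\frac1{1-\beta_2},\qquad K=\frac1{1-\beta_1/\sqrt{\beta_2}}\ge\frac1{1-\beta_1}.$$

The constants in $\lesssim$ and $\asymp$ depend only on an upper bound for $K$. In particular they are uniform as $\beta_2\to1$. Put

$$a_t=\frac{1-\beta_2}{1-\beta_2^t}\ge\frac1\tau,\qquad \sigma_t(p)=\frac{\eta_t}{(1-\beta_1^t)(\epsilon+\sqrt{p+a_t})}.$$

**Lemma 4.5.** *For $0\le k<t$,*

$$\mathbb E[x_th_t]\ge p\sigma_t(p),\qquad \mathbb E\frac{x_t}{\hat v_t}\le\frac{2p}{p+a_t},\qquad \mathbb E[x_{t-k}h_t]\le\sqrt2\,\beta_2^{-k/2}p\sigma_t(p).$$

*Proof.* We have $\hat v_t=\sum_{k<t}a_t\beta_2^kx_{t-k}$, and the coefficients sum to one. Let $V_k$ have the law of $\hat v_t$ given $x_{t-k}=1$. Since $\mathbb EV_0\le p+a_t$ and $z\mapsto1/(\epsilon+\sqrt z)$ is convex and decreasing, the first claim follows.

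For $k\ge1$, exchanging $x_t$ and $x_{t-k}$ gives a coupling

$$V_0=a_t+a_t\beta_2^kx+V',\qquad V_k=a_t\beta_2^k+a_tx+V',$$

with $x\in\{0,1\}$ and $V'\ge0$. Hence $\beta_2^kV_0\le V_k\le V_0$, and

$$1\ge\mathbb P(\hat v_t>0)=\sum_{k<t}a_t\beta_2^k\,p\,\mathbb E[1/V_k]\ge p\,\mathbb E[1/V_0].$$

Together with $V_0\ge a_t$ this gives $\mathbb E[1/V_0]\le2/(p+a_t)$, which is the second claim.

The function $z\mapsto1/(\epsilon+z^{-1/2})$ is concave and increasing. Therefore $\mathbb E[1/(\epsilon+\sqrt{V_0})]\le\sqrt2/(\epsilon+\sqrt{p+a_t})$. The third claim follows from $V_k\ge\beta_2^kV_0$. ∎

**Lemma 4.6.** *Let $S(p)=\sum_{t\le n}\sigma_t(p)$. If $pT\ge1$, then*

$$r(p)\gtrsim\min\{pT,\ T/S(p)\}+pS(p).$$

*Proof.* In the travel experiment both runs have the same $h_t$. Their gradients differ only at informative visits, and there by at most $2$. For $t\le n$, Lemma 4.5 gives

$$\mathbb E|w_t^+-w_t^-|\le2\delta\sum_{j\le n}\sum_{k<j}\beta_1^k\,\mathbb E[x_{j-k}h_j]\le3\delta KpS(p).$$

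With $\delta=\min\{1,1/(3KpS(p))\}$, inequality (3) yields $r(p)\ge\delta pT/6$. This is the first term.

Now take the oscillation experiment. If $t<t'$ are consecutive visits, the momentum does not change sign during $[t,t')$. So $|w_t|+|w_{t'}|\ge h_t|m_t|$. If there is a visit in $(n,T]$, it follows that

$$2\sum_{t\le T}x_t|w_t|\ge\sum_{t\le n}x_th_t|m_t|.$$

At a visit, the two possible values of $m_t$ differ by at least $2(1-\beta_1)$, and each has probability at least $\frac14$. The conditional mean of $|m_t|$ is therefore at least $(1-\beta_1)/2$. By Lemma 4.5, $r(p)\ge(1-\beta_1)pS(p)/24$. ∎

Define

$$\kappa(p)=\sqrt{p+1/\tau},\qquad \varphi_p(\eta)=\min\Big\{pT,\frac{\kappa(p)}\eta\Big\}+\frac{\eta Tp}{\kappa(p)},\qquad \Psi=\inf_{\eta>0}\sum_{i=1}^d\varphi_{p_i}(\eta).$$

**Theorem 4.7.** *The following holds for all $d$ and all frequencies.*

*(a) If $\tau\le T$, then ADAM has $W(T)\gtrsim\Psi$ for every schedule, every $\epsilon$ and every $\lambda$.*

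*(b) Let $\tau(1+\log T)\le T$ and $\epsilon\le\tau^{-1/2}$. With the schedule $\eta_t=\eta(1-\beta_1^t)/\sqrt{1-\beta_2^t}$, ADAM has $r(p)\lesssim\varphi_p(\eta)$ for all $p$. Hence its best schedule has $W(T)\asymp\Psi$.*

*Proof of (a).* For $p\in[1/T,1]$ put

$$\bar\eta(p)=\frac{S(p)\kappa(p)}T,\qquad \eta^*(p)=\frac{\kappa(p)}{\sqrt{pT}}.$$

Lemma 4.6 says that $r(p)\gtrsim\varphi_p(\bar\eta(p))$. We must replace $\bar\eta(p)$ by one number.

Since $a_t\ge1/\tau$, the ratio $(\epsilon+\sqrt{p+a_t})/\kappa(p)$ is nonincreasing in $p$. So $\bar\eta$ is nondecreasing, while $\eta^*$ is decreasing. Let

$$\eta_0=\sup_{1/T\le q\le1}\min\{\bar\eta(q),\eta^*(q)\}.$$

By these monotonicities, $\eta_0$ lies between $\bar\eta(p)$ and $\eta^*(p)$ for every $p\in[1/T,1]$.

One summand of $\varphi_p$ is nonincreasing and the other is increasing. Both equal $\sqrt{pT}$ at $\eta^*(p)$, so $\varphi_p\ge\sqrt{pT}$ everywhere. Each summand at $\eta_0$ is thus at most $\varphi_p(\bar\eta(p))$. This gives $\varphi_p(\eta_0)\lesssim r(p)$.

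For $p<1/T$ we use $\eta_0\le\eta^*(1/T)\le\sqrt{2/\tau}$. Then $\varphi_p(\eta_0)\le3pT\le18r(p)$ by Lemma 4.4. Summing over the coordinates proves (a).

*Proof of (b).* Fix a label distribution and write

$$a=1/\tau,\quad \kappa=\kappa(p),\quad s=\eta/\kappa,\quad \Delta_t=\Delta(w_t),\quad Q=\sum_{t\le T}\mathbb E\Delta_t.$$

We must show $pQ\lesssim\min\{pT,1/s\}+psT$. We proceed in four steps.

① *Size of the steps.* Now $h_t=\eta/(\epsilon\sqrt{1-\beta_2^t}+\sqrt{v_t})$. Since $\beta_2^{-t}\ge1+t/\tau$,

$$\sum_{t\le T}(1-\beta_2^t)^{-1}\le\sum_{t\le T}(1+\tau/t)\le2T.$$

Lemma 4.5 and (2) therefore give

$$\sum_{t\le T}\mathbb E[x_th_t^2]\le4ps^2T,\qquad \mathbb E|w_t|\le3KpsT\quad(t\le T).\tag{4}$$

If $psT\le1$, then $\Delta_t\le1+|w_t|$ yields $pQ\le4KpT$, which suffices. It remains to prove $pQ\lesssim1/s+psT$.

② *A weighted error sum.* We remove the momentum by an auxiliary sequence, as is usual for the heavy-ball method [12]. Continue the visits beyond $T$ and put

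$$H_t=\sum_{j\ge t}h_j\prod_{l=t+1}^j\beta_{1,l},\qquad z_t=w_t-\beta_{1,t}H_tm_{t-1},\qquad \rho_t=(1-\beta_{1,t})H_t.$$

From $h_j\le\beta_2^{-(j-t)/2}h_t$ we get $h_t/K\le\rho_t\le Kh_t$ and $|z_t-w_t|\le Kh_t$. The identity $H_t=h_t+\beta_{1,t+1}H_{t+1}$ gives $z_{t+1}=z_t-\rho_tg_t$, and $z_1=0$. Hence

$$(z_{t+1}-u)^2\le(z_t-u)^2-2\rho_tg_t(w_t-u)+3K^2x_th_t^2.$$

Condition on all visits and on the labels before time $t$. This fixes $\rho_t$ and $w_t$. By convexity the conditional mean of $g_t(w_t-u)$ is at least $x_t\Delta_t\ge0$. Summing and using (4), we obtain

$$\sum_{t\le T}\mathbb E[x_th_t\Delta_t]\le\tfrac K2(1+12K^2ps^2T).$$

Let $U_t=(v_t-p)_+$. At a visit, $\epsilon^2\le a\le v_t\le\kappa^2+U_{t-1}$, so $h_t\ge\frac s2(1+U_{t-1}/\kappa^2)^{-1/2}$. As $x_t$ is independent of the past,

$$ps\sum_{t\le T}\mathbb E\big[\Delta_t(1+U_{t-1}/\kappa^2)^{-1/2}\big]\le K(1+12K^2ps^2T).\tag{5}$$

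③ *The error does not concentrate where $v_t$ is large.* We have $U_t\le|\beta_2U_{t-1}+a(x_t-p)|$, and thus

$$\mathbb E[U_t^2\mid\text{past}]\le(1-a)U_{t-1}^2+a^2p.$$

By induction $\mathbb EU_t^2\le ap$. Forcing one visit raises $v_t$ by at most $a$, so $\mathbb E[U_t^2\mid x_{t-k}=1]\le2a\kappa^2$.

If $U_t>0$ and $x_{t-k}=1$, then $v_t\ge\max\{p,a\beta_2^k\}\ge\beta_2^k\kappa^2/2$. In that case $h_t\le\sqrt2\beta_2^{-k/2}s$. With (2) this gives

$$\mathbb E[h_t|m_t|U_t^2]\le3Kpsa\kappa^2.$$

Put $Z_t=\mathbb E[\Delta_tU_{t-1}^2]$, so that $Z_1=0$. Since $\Delta_{t+1}\le\Delta_t+h_t|m_t|$,

$$Z_{t+1}\le(1-a)Z_t+a^2p\,\mathbb E\Delta_t+3Kpsa\kappa^2.$$

Summing and dividing by $a$ yields

$$\sum_{t\le T}Z_t\le apQ+3Kp\kappa^2sT\le\kappa^4(Q+3KsT).\tag{6}$$

④ *Removing the weights.* If $Q\le KsT$, we are done. Otherwise consider the probability measure on times and outcomes with density $\Delta_t/Q$. By (6), $U_{t-1}/\kappa^2$ has second moment at most $4$ under this measure, and so mean at most $2$. By Jensen's inequality the left side of (5) is at least $psQ/\sqrt3$. Therefore $pQ\le\sqrt3K(1/s+12K^2psT)$. ∎

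**Corollary 4.8.** *Fix the frequencies and let $\epsilon\le\tau^{-1/2}$. For all large $T$, ADAM with its best schedule has*

$$W(T)\asymp\Big(T\sum_i\kappa(p_i)\sum_i\frac{p_i}{\kappa(p_i)}\Big)^{1/2}\gtrsim\tau^{-1/4}\sqrt{dT}.$$

*For $p_i\propto i^{-2}$ this is*

$$W(T)\asymp\Big(T\big(\log(ed)+d/\sqrt\tau\big)\log\big(e\min\{d,\sqrt\tau\}\big)\Big)^{1/2}.$$

*Proof.* For large $T$, any $\eta$ for which some minimum in $\Psi$ equals $p_iT$ gives a larger value than the choice $\eta=T^{-1/2}$. So we may drop the terms $p_iT$ and minimize over $\eta$. The inequality follows from $\tau^{-1/2}\le\kappa\le\sqrt2$. For the last formula insert $\kappa(p_i)\asymp1/i+\tau^{-1/2}$. ∎

Thus fixed $\beta_2$ gives the order $\sqrt{dT}$, however sparse the data. For $p_i\propto i^{-2}$ the advertised order $\sqrt T\log d$ is reached exactly when $1-\beta_2\lesssim(\log d/d)^2$.

**Corollary 4.9.** *Let $\tau\le T$ and $\Lambda=\min\{\tau,2+\log T\}$. For every schedule, AMSGrad has $W(T)\gtrsim\Psi/\sqrt\Lambda$.*

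*Proof.* Let $\tilde v_t=a_t\tau\max_{j\le t}v_j\ge\hat v_t$ be its second moment estimate. The third inequality of Lemma 4.5 remains true.

For $j\le t$, the bound $e^z\le1+2z$ on $[0,1]$ gives $\mathbb E[e^{\tau v_j}\mid x_t=1]\le e^{1+2p/a_t}$. Summing over $j$ and applying Jensen's inequality, we get

$$\mathbb E[\tilde v_t\mid x_t=1]\le a_t(1+\log T)+2p.$$

Also $\tilde v_t\le1\le\tau a_t$. So this conditional mean is at most $\Lambda(p+a_t)$, and the first inequality of Lemma 4.5 loses at most a factor $\sqrt\Lambda$. The proofs of Lemma 4.6 and Theorem 4.7(a) use only these two inequalities from Lemma 4.5. ∎

These lower bound proofs allow $\epsilon$ to depend on $t$, so they include the versions without bias correction. For fixed $\epsilon$ they also cover $\beta_1\ge\sqrt{\beta_2}$. Indeed $V_0\le1$ allows us to replace $\beta_2^{-k/2}$ in Lemma 4.5 by $1+1/\epsilon$, and then $K$ by $(1+1/\epsilon)/(1-\beta_1)$.

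### 4.3 All methods with limited memory

AdaGrad has $r(p)r(q)=O(\sqrt{pq}\,T)$ for any two frequencies $p<q$. If the memory is shorter than $1/q$, this product is larger by a factor of order $\sqrt{q/p}$, unless the rarer feature has linear regret.

**Theorem 4.10.** *Let a method have memory $\tau$, and let $1/T\le q\le1/\tau$ and $p\le q/60$. Then*

$$r(p)\ge10^{-6}\min\Big\{pT,\ \frac{qT}{r(q)}\Big\}.$$

*Proof.* Along a run put $\tilde w_t=\sum_{j<t}F_j(g_j,\dots,g_{j-\tau+1})$, so that $|w_t-\tilde w_t|\le1/T$.

Call a nonempty finite set of times a *chain* if consecutive elements differ by less than $\tau$. A *cluster* is a maximal chain of visits. No window of length $\tau$ meets two clusters. Let $\mathcal C$ be the set of chains $C$ with $\max C+\tau\le n$.

For $C\in\mathcal C$ and $\xi\in\{-1,1\}^C$, let $Y(C,\xi)$ be the sum of all $F_t$ on the gradient sequence that equals $\xi$ on $C$ and vanishes elsewhere. This is the total contribution to $\tilde w$ of a cluster $C$ with signs $\xi$. Put

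$$b(C)=\min\{1,\max_\xi|Y(C,\xi)|\},\qquad Z=\sum_{C\in\mathcal C}(q/30)^{|C|}b(C).$$

① *Oscillation at frequency $q$ bounds $Z$.* A chain $C$ is a cluster if its elements are visits and at most $2|C|(\tau-1)$ specified other times are not. Since $(1-q)^{\tau-1}\ge1/e$, the probability that $C$ is a cluster and carries maximizing signs is at least

$$\big(q/(4e^2)\big)^{|C|}\ge(q/30)^{|C|}.$$

Independently, with probability at least $\frac13$, there is a visit in $(n,T]$. The first visit $t'$ after $C$ then satisfies $t'\le T$ and

$$|\tilde w_{\min C}|+|\tilde w_{t'}|\ge|\tilde w_{t'}-\tilde w_{\min C}|\ge b(C).$$

Each visit occurs in at most two such inequalities. As $r(q)\ge\frac16$ by Lemma 4.4,

$$\frac Z6\le\mathbb E\sum_{t\le T}x_t|\tilde w_t|\le2r(q)+1\le8r(q).$$

② *$Z$ bounds the travel at frequency $p$.* Let $D$ be the sum of $b(C)$ over the clusters $C\in\mathcal C$ that contain an informative visit. Then

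$$\mathbb ED\le\delta\sum_{C\in\mathcal C}|C|\,p^{|C|}b(C)\le\delta\sum_{C\in\mathcal C}(2p)^{|C|}b(C)\le\delta\,\frac{60p}qZ\le2880\,\delta\,\frac{p\,r(q)}q.$$

Choose $\delta=\min\{1,q/(23040\,p\,r(q))\}$. Then $\mathbb P(D>\frac12)\le\frac14$.

Fix $t\le n$. The preceding $\tau-1$ steps contain a visit with probability at most $p\tau\le\frac1{60}$. So with probability at least $\frac12$ they contain none and $D\le\frac12$.

On this event all clusters before $t$ belong to $\mathcal C$ and have made their full contribution. Those without an informative visit contribute equally to both runs. For the others $b(C)\le\frac12$, so the truncation in $b(C)$ is inactive. Hence

$$|w_t^+-w_t^-|\le2D+2/T\le\tfrac32.$$

Now (3) gives $r(p)\ge\delta pn/8\ge\delta pT/24$, which is the claim. ∎

### 4.4 Power laws

Let $p_i\propto i^{-\alpha}$ with $\alpha>1$ and $d\ge T^{1/\alpha}$. Put $\theta=1-1/\alpha$. Constants may now also depend on $\alpha$. Comparison with integrals gives, for $1\le\tau\le T$,

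$$M(\tau)\asymp\tau\mu(\tau),\qquad \mu(\tau):=\begin{cases}\tau^{-\theta},&\alpha<2,\\ \tau^{-1/2}\log(e\tau),&\alpha=2,\\ \tau^{-1/2},&\alpha>2.\end{cases}$$

In the same way, $B(S):=\sum_i\min\{p_i,1/S\}$ satisfies $B(S)\lesssim S^{-\theta}$ for $S\ge1$, and $B(S)\asymp S^{-\theta}$ for $1\le S\lesssim T$.

**Theorem 4.11.**

*(a) For $1\le\tau\le T$, the infimum of $W(T)$ over all methods with memory $\tau$ has the order*

$$M(T)+\big(T\tau^{-\theta^2}\big)^{1/(1+\theta)}.$$

*(b) Under the assumptions of Theorem 4.7(b), ADAM with its best schedule has*

$$W(T)\asymp M(T)+\big(T\mu(\tau)^\theta\big)^{1/(1+\theta)}.$$

*Proof.* For (a) put $S=(T\tau^\theta)^{1/(1+\theta)}$. Then $\sqrt{\tau T}\le S\le T$, and the second term in (a) equals $E:=S\tau^{-\theta}=TS^{-\theta}$.

① *Lower bound in (a).* Lemma 4.4 gives $W(T)\gtrsim M(T)$. If $T/\tau$ is bounded by a constant, then $E\lesssim T^{1/\alpha}\lesssim M(T)$. So assume that $T/\tau$ is large. Then $S/\tau$ and $T/S$ are large too.

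Let $J$ and $I$ be the sets of integers in $[\tau^{1/\alpha},2\tau^{1/\alpha}]$ and $[S^{1/\alpha},2S^{1/\alpha}]$. Both lie in $\{1,\dots,d\}$. For $j\in J$ and $i\in I$ we have $p_j\asymp1/\tau$ and $p_i\asymp1/S$, and Theorem 4.10 applies with $q=p_j$ and $p=p_i$.

If $r(p_j)\ge S/\tau$ for all $j\in J$, then $W(T)\ge|J|S/\tau\gtrsim E$. Otherwise Theorem 4.10 gives $r(p_i)\gtrsim T/S$ for all $i\in I$, and $W(T)\gtrsim|I|T/S\gtrsim E$.

② *Upper bound in (a).* At a visit, let $L$ be the time since the previous visit, or since time $0$ if there was none, capped at $\tau$. Update only at visits, by

$$w_{t+1}=w_t-\psi(L)g_t,\qquad \psi(L)=\sqrt{\frac LT}+\frac{SL}{T\tau}.$$

This method has memory $\tau$. The gaps between visits are independent geometric variables. With $\ell=\min\{1/p,\tau\}$ we have $\mathbb P(L\ge\ell/2)\ge\frac12$, $\mathbb EL\le\ell$ and $\mathbb EL^2\le2\ell^2$. Therefore

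$$\mathbb E\psi(L)\ge\psi(\ell)/4,\qquad \mathbb E\psi(L)^2\le4\psi(\ell)^2.$$

Let $t_1<t_2<\dots$ be the visits, and $t_0=0$. The $k$-th gap and the $k$-th label are independent of each other and of the pair $(w_{t_k},t_{k-1})$. Expand $(w_{t_{k+1}}-u)^2$, use convexity, and sum over the $k$ with $t_{k-1}<T$. Their expected number is at most $1+pT$, so

$$2\,\mathbb E\psi(L)\ \mathbb E\sum_{k:\,t_{k-1}<T}\Delta(w_{t_k})\le1+(1+pT)\,\mathbb E\psi(L)^2.$$

The sum includes every visit up to time $T$. Hence $r(p)\le2/\psi(\ell)+8(1+pT)\psi(\ell)$. Since $S/T\le\psi(\tau)\le2S/T$, we obtain:

* $r(p)\lesssim\sqrt{pT}+S/\tau$ for $p\ge1/\tau$;
* $r(p)\lesssim T/S+pS$ for $1/S\le p<1/\tau$.

For $p<1/S$ we use instead $\mathbb E|w_t|\le pT\psi(\tau)\le2$, which gives $r(p)\le3pT$. Altogether

$$W(T)\lesssim M(T)+SB(\tau)+TB(S)\lesssim M(T)+E.$$

③ *Proof of (b).* By Theorem 4.7 it suffices to evaluate $\Psi$. Put $k_i=\sqrt{1+p_i\tau}$ and $\bar\mu=\sum_ip_i/k_i\asymp M(\tau)/\tau\asymp\mu(\tau)$. The substitution $X=\eta T\sqrt\tau$ gives

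$$\Psi=\inf_{X>0}\Big(T\sum_i\min\{p_i,k_i/X\}+\bar\mu X\Big).$$

Let $X_*=(T/\bar\mu)^{1/(1+\theta)}$. Then $1\le X_*\lesssim T$ and

$$\bar\mu X_*=TX_*^{-\theta}=(T\bar\mu^\theta)^{1/(1+\theta)}.$$

The bracket is at least $TB(X)+\bar\mu X$. Distinguishing $X\le X_*$ from $X\ge X_*$ shows that $\Psi\gtrsim\bar\mu X_*$. Also $\Psi\ge M(T)$, term by term.

For the converse, note that $k_i\le2\tau p_i/k_i$ if $p_i\tau\ge1$, and $k_i\le\sqrt2$ otherwise. So the bracket is at most

$$\sqrt2\,TB(X)+2\tau\bar\mu T/X+\bar\mu X.$$

The choice $X=\max\{X_*,\sqrt{\tau T}\}$ gives $\Psi\lesssim\bar\mu X_*+\bar\mu\sqrt{\tau T}$. Finally $\bar\mu\sqrt{\tau T}\le M(T)$ term by term, because $\tau\le T$. ∎

**Corollary 4.12.**

*(i) With fixed decay rates $\beta_1<\sqrt{\beta_2}$ and any schedule, ADAM and AMSGrad have $W(T)=\Omega(T^{\alpha/(2\alpha-1)})$. Gradient descent with a constant step size attains this order.*

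*(ii) A method with memory $\tau$ that guarantees $W(T)=O(\sqrt T\sum_i\sqrt{p_i}+d)$ on sparse problems has $\tau=\Omega(T)$.*

*(iii) For $\alpha>2$, the smallest memory that allows $W(T)=O(\sqrt T)$ has the order $T^{\alpha/(2(\alpha-1)^2)}$. For ADAM the smallest value of $1/(1-\beta_2)$ that allows it has the larger order $T^{1/(\alpha-1)}$.*

*Proof.* For (i) use Theorem 4.7(a), Corollary 4.9 and the value of $\Psi$ from step ③. The method of step ② is gradient descent when $\tau=1$.

For (ii) take $\alpha<2$ and $d=\lceil T^{1/\alpha}\rceil$. The guarantee is then $O(T^{1/\alpha})$, while for $\tau\le T$ we have $E=T^{1/\alpha}(T/\tau)^{\theta^2/(1+\theta)}$.

For (iii) compare the second terms in Theorem 4.11 with $\sqrt T$. ∎

## 5 Conclusion and outlook

The bound of [2] cannot be rescued by restricting to data on which its conjecture holds up to a constant and ADAM has no bias. Even there, ADAM treats all features rarer than $1-\beta_2$ alike, and Theorem 4.7 gives the resulting regret up to constants. No schedule removes the loss, and neither does the maximum in AMSGrad. On power laws with $\alpha<2$, ADAM matches the best coordinatewise method with memory $1/(1-\beta_2)$. For $\alpha>2$, a step size based on the waiting time reaches the optimal rate with polynomially less memory.

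The lower bounds carry over to every problem class that contains ours, but the upper bounds are proved only for the problems of Definition 2.1. Methods that couple coordinates or read the current weight need not satisfy Definition 3.1. The sharp bounds for such methods, and for ADAM with mini-batches, remain open.
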